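# Sharp Limits for Kelley's Conditions in the Hybrid Maximum Principle

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The maximum principle of [9] has been extended in two opposite directions. One can ask less of the dynamics, as in Clarke's Lipschitz version [4]. Or one can ask for more smoothness and obtain additional inequalities involving Lie brackets, as in [1, 7, 8]. In [11], Sussmann announced a version in which the two extensions coexist. A trajectory may visit a region where the system is smooth and another where it is only Lipschitz. There is still a single adjoint vector, and it satisfies the high-order inequalities while the trajectory is in the smooth region.

The classical variations behind these inequalities use smoothness in a whole neighborhood of the point where they are made. This note asks how thin the smooth region can be. Three examples show what is at stake.

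For $\beta>0$, construct a Cantor set $E_\beta\subseteq[0,1]$ as follows. At stage $l=0,1,\dots$, remove from each of the $2^l$ remaining intervals a central open gap of length $\frac12(1-2^{-\beta})2^{-l(\beta+1)}$. Each $E_\beta$ has measure $1/2$, and $E_1$ is the Smith–Volterra–Cantor set.

**Example 1.1** Let $k=0$ on $E_\beta$ and $k=1$ elsewhere. Minimize $\int_0^1(Mk(t)|x|-x^2)\,dt$ subject to $\dot x=u$, $|u|\le1$, $x(0)=0$. Is $u\equiv0$ optimal when $M$ is large?

**Example 1.2** With the same $k$, minimize $\int_0^1(Mk(t)(|x|+|\dot x|)-x^2)\,dt$ subject to $\ddot x=u$, $|u|\le1$, $x(0)=\dot x(0)=0$. Is $u\equiv0$ optimal when $M$ is large?

**Example 1.3** In Example 1.2, let $k(t)$ instead be the $\beta$-th power of the distance from $t$ to the middle-thirds Cantor set.

At the times where $k=0$, these problems are polynomial, and $u\equiv0$ violates one of Kelley's conditions (also called generalized Legendre–Clebsch conditions). A formal use of the hybrid principle would therefore always answer "no." In fact, *the answer is "yes" exactly when*
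$$\beta\le1,\qquad \beta\le1+\sqrt2,\qquad \beta\le1+\sqrt{3-\log2/\log3},$$
*respectively.*

These numbers are thresholds for a whole class of problems. We consider smooth single-input control-affine systems with reference control $0$, perturbed by a Lipschitz term of size $O(k(t)|x-\xi(t)|^\alpha)$. Here $\xi$ is the reference trajectory and $1\le\alpha<2$. For Kelley's condition of order $q$, we assume that the brackets of the lower-order conditions vanish along $\xi$.

For three families of weights $k$, and all $q$ and $\alpha$, we find the exact critical value of $\beta$. *Above it, Kelley's condition is necessary on the whole zero set of $k$, with one adjoint vector and with endpoint constraints allowed. At or below it, the condition can fail at every time along a unique global minimizer.* For $\alpha=1$ the critical values are as follows.

| Weight $k$ | $q=1$ | $q=2$ | $q\ge3$ |
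|---|---|---|---|
| indicator of the complement of $E_\beta$ | $1$ | $1+\sqrt2$ | $\big((3/2)^{1/(q-1)}-1\big)^{-1}$ |
| $\operatorname{dist}(t,E)^\beta$, $E$ Ahlfors regular of dimension $d\in(0,1)$ | $1$ | $1+\sqrt{3-d}$ | the root of (2.5) |
| $\lvert t-\tau\rvert^\beta$ | $1$ | $3$ | $3q-3$ |

For $q=1$ we also give a necessary and sufficient condition, at a given time, for an arbitrary weight. When $\alpha>1$ our counterexamples are of class $C^1$ in the state, so the failure is not caused by any ambiguity in the adjoint equation.

The irrational exponents come from variations with $q$ nested time scales. Each primitive of the control avoids the nonsmooth times at its own scale. An interpolation inequality shows that no control does better. We also show that, in a nonempty range of exponents, controls with a bounded number of switchings do not suffice.

Besides [11], the closest work I know is that of Angrisani and Rampazzo [2], who obtain Goh conditions for nonsmooth systems by means of set-valued brackets. Here the classical bracket is retained, and the question is when it remains valid. I know of no earlier determination of such thresholds.

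Several ingredients have precedents. We use Goh's transformation [5] and the classical computation of the second variation [1, 8]. Cancellation of odd terms by symmetry is familiar from [10]. Variations with an increasing number of switchings appear in Kawski [6]. Interpolation inequalities for the primitives of the control are used to obstruct controllability in [3].

## 2 Hybrid systems and weights

We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$. The constants never depend on the controls or on the small scales. Intervals are compact and nondegenerate, and $I\to\tau$ means that both endpoints of $I$ tend to $\tau$.

Fix $\alpha\in[1,2)$, an integer $q\ge1$, and a *weight*, that is, a locally integrable function $k:\mathbb R\to[0,\infty)$. We study systems
$$\dot x=f(x)+ug(x)+e(x,t),\qquad |u|\le1,\qquad x(a)=\xi(a),\tag{2.1}$$
where $f,g$ are $C^\infty$ vector fields on $\mathbb R^n$ and $\xi:[a,b]\to\mathbb R^n$ is an integral curve of $f$. On a tube about $\xi$, the term $e$ is measurable in $t$, is Lipschitz in $x$ with an integrable constant, and satisfies
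$$|e(x,t)|\lesssim k(t)|x-\xi(t)|^\alpha .\tag{2.2}$$
With $[X,Y]=DY\,X-DX\,Y$, put $B_i=[\operatorname{ad}_f^ig,\operatorname{ad}_f^{i-1}g]$. We assume that
$$B_i(\xi(t))=0\quad\text{for }1\le i<q,\quad a\le t\le b.\tag{2.3}$$
For $q=1$ this is no restriction.

Let $\mathcal R$ be the reachable set at time $b$. As in [11], optimality is expressed by separation. We are given a set $S$ with $\mathcal R\cap S=\{\xi(b)\}$, and a closed convex cone $C$ that is not a linear subspace. The cone *approximates* $S$: there is a continuous map $\varphi$ into $S$, defined near $0$ in $C$, with $\varphi(v)=\xi(b)+v+o(|v|)$. Data satisfying all these assumptions form a *separated problem*.

An *adjoint vector* is an absolutely continuous $\zeta$ such that $\zeta\cdot g(\xi)\equiv0$ and
$$-\dot\zeta\in\zeta\,\partial_x(f+e)(\xi(t),t)\ \text{ a.e.},\qquad |\zeta(b)|=1,\qquad \zeta(b)\cdot v\le0\ \text{ for }v\in C.\tag{2.4}$$
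Here $\partial_x$ is Clarke's generalized Jacobian. The identity $\zeta\cdot g(\xi)\equiv0$ is the Hamiltonian minimization condition.

We say that *Kelley's condition of order $q$ is necessary on $T\subseteq\mathbb R$* if every separated problem, on any interval $[a,b]$, has an adjoint vector with
$$\zeta(\tau)\cdot B_q(\xi(\tau))\ge0\quad\text{for all }\tau\in T\cap(a,b).$$
This is a property of $k$, $\alpha$, $q$ and $T$.

A *regular weight of type $(\beta,d)$*, with zero set $E$, is one of the following, where $\beta>0$.

- **(W1)** $k$ is the indicator of $\mathbb R\setminus E$, with $E=E_\beta$ and $d=1$.
- **(W2)** $k=\operatorname{dist}(\cdot,E)^\beta$, where $E$ is compact and Ahlfors regular of dimension $d\in(0,1)$. This means that $E$ carries a measure giving mass $\asymp s^d$ to $[t-s,t+s]$ whenever $t\in E$ and $0<s\le1$.

**Lemma 2.1** *A regular weight has the following properties for every interval $J$ of length $L\le1$.*

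- *(L1) $\int_Jk\gtrsim L^{\beta+1}$.*
- *(L2) For $0<s\le L$, the set $\{t\in J:k(t)<s^\beta\}$ can be covered by $\lesssim(L/s)^d$ intervals of length $s$.*

*There are also a constant $c>0$ and a family of intervals, called cheap, with these properties.*

- *(U1) $\int_Ik\lesssim|I|^{\beta+1}$ if $I$ is cheap.*
- *(U2) If $I$ is cheap and $0<s\le c|I|$, then $I$ contains at least $c(|I|/s)^d$ disjoint cheap intervals of length $s$.*
- *(U3) For $\tau\in E$ and all small $s$, there is a cheap interval of length $s$ at distance $\lesssim s$ from $\tau$.*

*Proof.* In case (W1), an interval of stage $l$ has length between $2^{-l-1}$ and $2^{-l}$, and the gaps inside it have total length $\frac12 2^{-l(\beta+1)}$. If the middle third of $J$ misses $E$, then $\int_Jk\ge L/3$. Otherwise $J$ contains an interval of a stage $l$ with $2^{-l}>L/6$. This proves (L1), and (L2) is trivial when $d=1$.

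Call an interval cheap if, for some $l$, its length lies in $(2^{-l-2},2^{-l-1}]$ and it has the same left endpoint as an interval of stage $l$. It is contained in that interval, and it contains $2^{l'-l-2}$ intervals of each stage $l'\ge l+2$. This gives (U1)–(U3).

In case (W2), a maximal $s$-separated set of points of $E$ within distance $s$ of $J$ has $\lesssim(L/s)^d$ elements, by comparison of masses. This gives (L2). If $s$ is a small fixed multiple of $L$, then (L2) and $d<1$ show that $k\ge s^\beta$ on half of $J$, which gives (L1).

Call an interval cheap if it is centered on $E$ and has length at most $1$. Then (U1) and (U3) are immediate. For (U2), take a maximal $2s$-separated set of points of $E$ in the middle half of $I$, and compare masses again. ∎

We now define the critical exponent. For $\beta>0$ and $0\le d\le1$, put
$$\gamma=\max\Big(1,\frac{\beta}{4-\alpha}\Big),\qquad \rho=\frac{\beta-(\alpha-1)(1-d)}{\alpha},\qquad \lambda=\frac{\rho_+}{1+\rho_+},$$
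where $\rho_+=\max(\rho,0)$. Let $\beta_*=\beta_*(q,\alpha,d)$ be the positive solution $\beta$ of
$$\lambda^{q-1}=\frac{1-d+\beta+\alpha\gamma}{1-d+2\beta/(2-\alpha)}.\tag{2.5}$$

The right side is continuous, positive and nonincreasing in $\beta$. It exceeds $1$ for $\beta<2-\alpha$ and is less than $1$ for $\beta>2-\alpha$. For $q=1$ the left side is read as $1$, so $\beta_*=2-\alpha$. For $q\ge2$ the left side is continuous, is strictly increasing where it is positive, and tends to $1$. So the solution exists and is unique, and for $q\ge2$ we have $\rho>0$ whenever $\beta\ge\beta_*$.

The variations and the counterexamples use the same scales. Suppose that $q=1$ or $\rho>0$. Given $0<L\le1$ and $m>0$, define $L_1\le\dots\le L_q$ by
$$L_q=L,\qquad L_{i+1}=L_i^\lambda,$$
and put
$$\varepsilon=L_1,\qquad w(s)=s^{1-d}L^d,\qquad H(s)=(ms^{-\beta})^{1/\alpha}w(s)^{1-1/\alpha}.\tag{2.6}$$
Since $H(s)$ is proportional to $s^{-\rho}$, we have
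$$H(L_{i+1})=L_{i+1}H(L_i).\tag{2.7}$$
Two values of $m$ will be used:
$$m_0=w(\varepsilon)\varepsilon^{\beta+\alpha\gamma},\qquad m_1=L^{1+2\beta/(2-\alpha)}.$$
The ratio $m_0/m_1$ is $\varepsilon$ raised to the power
$$(1-d+\beta+\alpha\gamma)-\lambda^{q-1}\Big(1-d+\frac{2\beta}{2-\alpha}\Big).$$
Therefore
$$m_0\le m_1\ \text{ if }\beta\le\beta_*,\qquad\quad \lim_{L\to0}m_0/m_1=\infty\ \text{ if }\beta>\beta_*.\tag{2.8}$$

## 3 A separation theorem

Some of our variations exist only along a sequence of scales, so we prove the separation theorem in the form we need. The argument writes increments as continuously varying linear maps, as in the theory of generalized differential quotients [12].

Let $r_j>0$ tend to $0$. A pair $(\tau,v)\in(a,b)\times\mathbb R^n$ is a *variational vector at the scales $r_j$* if there are intervals $I_j\to\tau$ and controls $u_j^\theta$ supported in $I_j$, continuous in $L^1$ with respect to $\theta\in[0,r_j]$, with the following property. The trajectory of $u_j^\theta$ that starts on $\xi$ at the left end of $I_j$ deviates from $\xi$ at the right end by $\theta v+o(r_j)$, uniformly in $\theta$.

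For instance, the controls equal to $\pm1$ on $[\tau,\tau+\theta]$ show that $(\tau,\pm g(\xi(\tau)))$ are variational vectors at any sequence of scales.

**Theorem 3.1** *In a separated problem, let $(t_1,v_1),\dots,(t_N,v_N)$ be variational vectors at the same scales, with distinct $t_i$. Then (2.4) has a solution such that $\zeta(t_i)\cdot v_i\ge0$ for all $i$.*

*Proof.* Write $r=r_j$ and $F=f+e$. For $\theta\in[0,r]^N$, let $x_\theta$ be the trajectory obtained by making all $N$ variations. Let $y_\theta$ start at $\xi(a)$, solve $\dot y=F(y,t)$, and jump by $\theta_iv_i$ at each $t_i$.

Over an interval shrinking to a point, a difference $h$ between two trajectories with the same control changes by $o(|h|)$, by Gronwall's inequality. Hence, uniformly in $\theta$,
$$y_\theta-\xi=O(r),\qquad x_\theta(b)-y_\theta(b)=o(r).$$
Let $F^r$ be the mollification of $F$ in $x$ at radius $r^2$, and put
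$$A_\theta(t)=\int_0^1D_xF^r\big(\xi(t)+s(y_\theta(t)-\xi(t)),t\big)\,ds.$$
These matrices have a common integrable bound, and $\theta\mapsto A_\theta$ is continuous in $L^1$. Moreover, $F(y_\theta,t)-F(\xi,t)$ differs from $A_\theta(y_\theta-\xi)$ by $O(r^2)$ in $L^1$.

For $|z|\le1$, solve $-\dot\zeta=\zeta A_\theta$ with $\zeta(b)=z$, and put $s_i=\zeta(t_i)\cdot v_i$. Then
$$z\cdot(x_\theta(b)-\xi(b))=\sum_i\theta_is_i+o(r).\tag{3.1}$$

Choose $v_0\in C$ with $-v_0\notin C$, and fix $\delta>0$. Let $\pi$ be the nearest-point projection onto $C$. The vectors $\delta v_0+\pi z$ lie in $C$ and are bounded away from $0$. So for large $j$ the point $\varphi(r(\delta v_0+\pi z))$ belongs to $S\setminus\{\xi(b)\}$, and
$$D(\theta,z)=x_\theta(b)-\varphi\big(r(\delta v_0+\pi z)\big)$$
never vanishes.

Let $\chi(s)=\min(1,\max(0,-s))$. By Brouwer's theorem, the map
$$(\theta,z)\longmapsto\big(r\chi(s_1),\dots,r\chi(s_N),\,D/|D|\big)$$
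has a fixed point. There $|z|=1$ and $z\cdot D>0$. Since $z\cdot\pi z=|\pi z|^2$, (3.1) gives
$$\sum_i\chi(s_i)|s_i|+|\pi z|^2\le\delta|v_0|+o(1).\tag{3.2}$$

Now let $\delta\to0$, with $j\to\infty$ fast enough that the right side tends to $0$. For almost every $t$, the distance from $A_\theta(t)$ to the compact convex set $\partial_xF(\xi(t),t)$ tends to $0$. A subsequence of the $A_\theta$ thus converges weakly in $L^1$ to a selection of these sets, and along a further subsequence the arcs $\zeta$ converge uniformly. By (3.2), the limit satisfies $\zeta(t_i)\cdot v_i\ge0$ and $\pi\zeta(b)=0$. The last equality is the condition on $C$ in (2.4). ∎

## 4 Point variations on several scales

Extend a control $u$ by zero, and define $u_0=u$ and $u_i(t)=\int_{-\infty}^tu_{i-1}$. Call $u$ a *$q$-bump on $I$* if $|u|\le1$ and $u_0,\dots,u_q$ vanish outside $I$. Associate with $u$ the measure
$$\nu_u(J)=\int_J\Big(u_1^4+k\sum_{i=1}^q|u_i|^\alpha\Big)dt.\tag{4.1}$$
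A bump produces a displacement of size $\|u_q\|_2^2$ in the direction $B_q$. The measure $\nu_u$ accounts for the errors that cannot be cancelled.

**Lemma 4.1** *Let $u$ be a $q$-bump on an interval $I=[t_0,t_1]$ close to $\tau\in(a,b)$. Let $x^0$ solve $\dot x=f(x)+ug(x)$ with $x^0(t_0)=\xi(t_0)$. Then, for $t\in I$,*
$$|x^0(t)-\xi(t)|\lesssim\sum_{i=1}^q|u_i(t)|+\|u_q\|_1+\|u_1\|_2^2.\tag{4.2}$$
*Moreover, as $I\to\tau$,*
$$x^0(t_1)-\xi(t_1)=P_1(u)+P_3(u)+\tfrac12\big(B_q(\xi(\tau))+o(1)\big)\|u_q\|_2^2+O(\|u_1\|_4^4),\tag{4.3}$$
*where $P_1,P_3$ are continuous homogeneous polynomial maps of degrees $1$ and $3$, depending on $I$.*

*Proof.* Replace $u$ by $\sigma u$, with $0\le\sigma\le1$, and write $x^0=\exp(\sigma u_1g)(p)$. Then $\dot p=\Phi(\sigma u_1,p)$, where the smooth field $\Phi(v,\cdot)$ is the pullback of $f$ by $\exp(vg)$. We claim that
$$|\partial_\sigma^lp(t)|\lesssim\|u_1\|_l^l\qquad(1\le l\le4).$$
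Indeed, $\partial_\sigma^lp$ solves a linear equation with bounded coefficients and zero initial value. Its forcing terms are bounded multiples of products of $u_1^{l_0}$ with derivatives $\partial_\sigma^{l_h}p$, where $1\le l_h<l$ and $l_0+\sum_hl_h=l$. Since $|I|\le1$, the claim follows by induction from the inequalities of Gronwall and Hölder.

At $t_1$ we have $x^0=p$. Taylor's formula in $\sigma$ therefore gives
$$x^0(t_1)-\xi(t_1)=P_1(u)+P_2(u)+P_3(u)+O(\|u_1\|_4^4),$$
with $P_l$ homogeneous of degree $l$. At any $t\in I$, it shows that $x^0(t)-\xi(t)$ differs from its linear term by $O(|u_1(t)|+\|u_1\|_2^2)$.

To compute the linear and quadratic terms, put $y=\exp((\tau-t)f)(x^0)$. Then $\dot y=\sigma u\,g_t(y)$ and $y(t_0)=\xi(\tau)$, where $g_t$ is the pullback of $g$ by $\exp((t-\tau)f)$. The linear term of $y(t)$ is $\int_{t_0}^tu(s)g_s(\xi(\tau))\,ds$. Integrating by parts $q$ times proves (4.2).

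The quadratic term of $y(t_1)$ is $\iint_{s<t}u(s)u(t)\,(Dg_t\,g_s)(\xi(\tau))\,ds\,dt$. For any smooth kernel $K$ and $1\le i\le q$, two integrations by parts give
$$\iint_{s<t}u_{i-1}(s)u_{i-1}(t)K=\frac12\int u_i(t)^2(K_s-K_t)(t,t)\,dt+\iint_{s<t}u_i(s)u_i(t)K_{st}.$$
Apply this for $i=1,\dots,q$ in turn. At step $i$, the coefficient of $\frac12u_i^2$ is $[\partial_t^ig_t,\partial_t^{i-1}g_t](\xi(\tau))$, which is the pullback of $B_i(\xi(t))$. By (2.3), it vanishes for $i<q$.

The last double integral is $O(\|u_q\|_1^2)$. So is the quadratic correction caused by returning from $y$ to $x^0$, because the linear term at $t_1$ is $O(\|u_q\|_1)$. Since $\|u_q\|_1^2\le|I|\,\|u_q\|_2^2$, we obtain (4.3). ∎

Call a set $T\subseteq\mathbb R$ *flexible* if, for every finite $T'\subseteq T$ and every integer $N$, there are positive $r_j\to0$ with the following property. For each $\tau\in T'$ there are intervals $I_j\to\tau$, and $N$ $q$-bumps on nonoverlapping subintervals of each $I_j$, such that these bumps satisfy
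$$\|u_q\|_2^2\ge2r_j,\qquad \nu_u(I_j)=o(r_j),\qquad \int_{I_j}k=O(r_j^{1-\alpha/2}).\tag{4.4}$$

**Theorem 4.2** *Kelley's condition of order $q$ is necessary on every flexible set.*

*Proof.* Fix a separated problem and a finite $T'\subseteq T\cap(a,b)$. Take $N=2n+1$, fix $\tau\in T'$, and omit the index $j$.

Consider the linear combinations of the $N$ bumps whose coefficient vectors lie on the unit sphere $S^{2n}$. The map $(P_1,P_3):S^{2n}\to\mathbb R^{2n}$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some combination $u$. Since the supports do not overlap, $u$ is a $q$-bump satisfying (4.4).

For $0\le\theta\le r$, put $u^\theta=(2\theta)^{1/2}u/\|u_q\|_2$. This is a $q$-bump on which $P_1$ and $P_3$ still vanish. By (4.3), its smooth trajectory $x^0$ has final deviation $\theta B_q(\xi(\tau))+o(r)$.

By the Cauchy–Schwarz inequality, $\|u^\theta_q\|_1+\|u^\theta_1\|_2^2\lesssim(|I|r)^{1/2}$. If $x$ is the corresponding trajectory of (2.1), then Gronwall's inequality, (2.2) and (4.2) give
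$$\sup_I|x-x^0|\lesssim\int_I|e(x^0(t),t)|\,dt\lesssim\nu_u(I)+(|I|r)^{\alpha/2}\int_Ik=o(r).$$
Thus the pairs $(\tau,B_q(\xi(\tau)))$, for $\tau\in T'$, are variational vectors at common scales.

Choose a countable dense subset of $T\cap(a,b)$. Choose also two countable dense subsets of $(a,b)$, disjoint from it and from each other, to carry the vectors $g$ and $-g$. Theorem 3.1 applies to any finite collection of the resulting pairs. The solutions of (2.4) form a compact set in the uniform norm, so one solution satisfies all these inequalities. Continuity in $t$ completes the proof. ∎

**Theorem 4.3** *The zero set of a regular weight of type $(\beta,d)$ is flexible if $\beta>\beta_*(q,\alpha,d)$.*

*Proof.* Let $L$ be small, and use (2.6) with $m=m_0$. On each cheap interval of length $L_i$ we construct an $i$-bump, called a *block of level $i$*, such that
$$0\le u_i\lesssim Q_i/L_i,\qquad\int u_i=Q_i.\tag{4.5}$$
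The number $Q_i$ will not depend on the interval.

At level $1$, take $u=\varepsilon^{\gamma-1}$ on the first half of the interval and $u=-\varepsilon^{\gamma-1}$ on the second half. This is admissible because $\gamma\ge1$, and $Q_1=\varepsilon^{\gamma+1}/4$.

By (U2), there is a fixed $c_0>0$ such that a cheap interval of length $L_{i+1}$ contains three disjoint cheap intervals of length $c_0L_{i+1}$. In each of the outer two, choose
$$n_i=\lfloor c(c_0L_{i+1}/L_i)^d\rfloor$$
disjoint cheap intervals of length $L_i$. For small $L$ this is possible and $n_i\ge1$, since $L_i/L_{i+1}\to0$.

Put blocks of level $i$ on the chosen intervals on the left, and negatives of blocks on those on the right. Then $u_{i+1}$ rises from $0$ to $n_iQ_i$, stays there throughout the middle interval, and returns to $0$. After multiplication by a factor at most $1$, we obtain (4.5) at level $i+1$, with
$$Q_{i+1}=c_0n_iQ_iL_{i+1}.$$

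A block of level $q$ consists of $N_i=\prod_{l=i}^{q-1}2n_l$ blocks of level $i$, each multiplied by a number in $[-1,1]$. We have $N_iL_i\asymp w(L_i)$. Also,
$$N_1Q_1\asymp w(\varepsilon)\varepsilon^\gamma=H(\varepsilon),\qquad N_{i+1}Q_{i+1}\asymp L_{i+1}N_iQ_i.$$
Hence (2.7) gives $N_iQ_i\asymp H(L_i)$ for all $i$.

The function $u_i$ is supported on $N_i$ cheap intervals of length $L_i$. By (U1) and (4.5),
$$\int k|u_i|^\alpha\lesssim w(L_i)L_i^\beta\Big(\frac{H(L_i)}{w(L_i)}\Big)^\alpha=m_0.$$
Since $(4-\alpha)\gamma\ge\beta$, we also have $\int u_1^4\lesssim w(\varepsilon)\varepsilon^{4\gamma}\le m_0$. So $\nu_u$ has total mass $\lesssim m_0$.

Put $r=Q_q^2/(2L)$. By the Cauchy–Schwarz inequality, $2r\le\|u_q\|_2^2\le L$, so $r\to0$. On the other hand,
$$r\asymp H(L)^2/L=m_0\,(m_0/m_1)^{(2-\alpha)/\alpha}.$$
By (2.8), both $m_0$ and $m_1$ are $o(r)$.

Finally, let $\tau\in E$ and $N$ be given. By (U2) and (U3), there is a cheap interval $I\to\tau$, of length a fixed multiple of $L$, that contains $N$ disjoint cheap intervals of length $L$. Put a block of level $q$ on each. Since $\int_Ik\lesssim L^{\beta+1}\le m_1^{1-\alpha/2}$, all of (4.4) holds, with $r$ independent of $\tau$. ∎

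## 5 An interpolation inequality

The next theorem shows that the exponent in Theorem 4.3 cannot be lowered by any other choice of controls.

**Theorem 5.1** *Let $b-a\le1$ and $0<\beta\le\beta_*(q,\alpha,d)$. Assume that $k$ satisfies (L1) for subintervals of $[a,b]$. If $q\ge2$, assume also (L2) for these intervals, and $\rho>0$. Then there is a constant $M_0$ such that every control $u:[a,b]\to[-1,1]$ satisfies*
$$\int_a^bu_q^2\,dt\le M_0\,\nu_u([a,b]).\tag{5.1}$$
*If $\gamma=1$, the term $u_1^4$ may be omitted from $\nu_u$.*

*Proof.* Write $\nu=\nu_u$. Call an interval $J\subseteq[a,b]$ of length $L$ *balanced* if $\nu(J)=L^{1+2\beta/(2-\alpha)}$. We first show that, on a balanced interval,
$$\sup_J|u_q|\lesssim L^{\beta/(2-\alpha)}.\tag{5.2}$$

If $I$ has length $s$, then (L1) gives $\nu(I)\gtrsim s^{\beta+1}\min_I|u_i|^\alpha$. Therefore
$$\sup_I|u_i|\lesssim\big(s^{-\beta-1}\nu(I)\big)^{1/\alpha}+\int_I|u_{i-1}|\qquad(1\le i\le q).\tag{5.3}$$
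For $I=J$, the first term on the right equals $L^{\beta/(2-\alpha)}$. If $q=1$, the second is at most $L$, and (5.2) follows from $\beta\le2-\alpha$.

Now let $q\ge2$. Use (2.6) with $m=m_1=\nu(J)$, and fix $s\le L$. By (L2), the set $J\cap\{k<s^\beta\}$ lies in a union $U_s$ of $\lesssim w(s)/s$ intervals of length $s$. We may slide these intervals into $J$ and discard redundant ones, so that no point is covered more than twice. Multiply (5.3) by $s$, sum over the intervals, and apply Hölder's inequality. This gives
$$\int_{U_s}|u_i|\lesssim H(s)+s\int_{U_s}|u_{i-1}|.\tag{5.4}$$

The rest of $J$ is covered by the sets
$$Z_l=J\cap\{(2^ls)^\beta\le k<(2^{l+1}s)^\beta\},\qquad l\ge0.$$
We have $|Z_l|\lesssim w(2^ls)$, by (L2) if $2^{l+1}s\le L$, and because $|Z_l|\le L$ otherwise. Also $\int_{Z_l}|u_i|^\alpha\le m(2^ls)^{-\beta}$. Hölder's inequality and $\rho>0$ yield
$$\int_{J\setminus U_s}|u_i|\lesssim\sum_{l\ge0}H(2^ls)=H(s)\sum_{l\ge0}2^{-l\rho}\lesssim H(s).\tag{5.5}$$
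Together, (5.4) and (5.5) give
$$\int_J|u_i|\lesssim H(s)+s\int_J|u_{i-1}|\qquad(0<s\le L).\tag{5.6}$$

To start the recursion (5.6), we prove
$$\int_J|u_1|\lesssim H(\varepsilon).\tag{5.7}$$
By (5.5), it is enough to integrate over $U_\varepsilon$. Write $w=w(\varepsilon)$, and define $A$ by $m=w\varepsilon^\beta A^\alpha$. Then $H(\varepsilon)=wA$. The inequality $m_0\le m_1$ in (2.8) says that $A\ge\varepsilon^\gamma$.

If $\gamma=1$, then (5.4) and $|u|\le1$ give
$$\int_{U_\varepsilon}|u_1|\lesssim H(\varepsilon)+\varepsilon w\le2H(\varepsilon).$$
If $\gamma>1$, then $\varepsilon^\beta=\varepsilon^{(4-\alpha)\gamma}\le A^{4-\alpha}$. In this case we use the quartic term:
$$\int_{U_\varepsilon}|u_1|\lesssim w^{3/4}m^{1/4}=w(\varepsilon^\beta A^\alpha)^{1/4}\le wA.$$
This proves (5.7).

Now take $s=L_i$ in (5.6) and use (2.7). By induction, $\int_J|u_i|\lesssim H(L_i)$. In particular,
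$$\int_J|u_{q-1}|\lesssim H(L_{q-1})=H(L)/L=L^{\beta/(2-\alpha)}.$$
So (5.2) follows from (5.3). Squaring (5.2), we conclude that
$$\int_Ju_q^2\lesssim\nu(J)\quad\text{for every balanced }J.\tag{5.8}$$

It remains to cover by balanced intervals. If $\nu([a,b])\ge(b-a)^{1+2\beta/(2-\alpha)}$, then (5.1) follows from $|u_q|\le1$.

Otherwise, take any $t$ with $u_q(t)\ne0$, and let $J=[t-s,t+s]\cap[a,b]$. For small $s$, (L1) bounds $\nu(J)$ below by a positive multiple of $|J|^{\beta+1}$, so $\nu(J)>|J|^{1+2\beta/(2-\alpha)}$. For large $s$ the opposite inequality holds. By continuity, $t$ has a balanced neighborhood in $[a,b]$.

Any compact subset of $\{u_q\ne0\}$ is covered by finitely many of these neighborhoods, and a minimal subcover covers no point more than twice. Summing (5.8) over such a cover, and exhausting $\{u_q\ne0\}$, proves (5.1). The quartic term was used only when $\gamma>1$. ∎

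## 6 The high-order maximum principle

Our counterexamples are instances of one *model problem*. Minimize $y(b)$, starting from the origin of $\mathbb R^{q+1}$, subject to $|u|\le1$ and
$$\dot x_1=u,\qquad \dot x_{i+1}=x_i\ \ (i<q),\qquad \dot y=-x_q^2+Mx_1^4+Mk(t)\sum_{i=1}^q|x_i|^\alpha .\tag{6.1}$$
With $\xi\equiv0$, and with the last term as $e$, this has the form (2.1)–(2.2). Up to multiples of $x_1^3\partial_y$,
$$\operatorname{ad}_f^ig=(-1)^i\partial_{x_{i+1}}\ \ (i<q),\qquad \operatorname{ad}_f^qg=2(-1)^{q-1}x_q\partial_y.$$
So (2.3) holds, and $B_q(0)=-2\partial_y$.

If $u\equiv0$ is a minimizer, we obtain a separated problem by taking $S=\{y\le-|x|^2\}$ and $C=\{y\le0\}$. The $y$-component of every adjoint vector is then identically $1$. Hence *Kelley's condition fails at every time, for every adjoint vector.* This remains true if the quartic term is omitted.

Since $x_i=u_i$, the cost is
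$$y(b)=M\nu_u([a,b])-\int_a^bu_q^2\,dt.$$
So whenever (5.1) holds and $M>M_0$, the control $u\equiv0$ is the unique global minimizer.

**Theorem 6.1** *Let $q\ge1$ and $1\le\alpha<2$. Let $k$ be a regular weight of type $(\beta,d)$, with zero set $E$. For the separated problems of Section 2, Kelley's condition of order $q$ is necessary on $E$ if and only if*
$$\beta>\beta_*(q,\alpha,d).$$
*If $\beta\le\beta_*$ and $b-a\le1$, then for large $M$ the unique global minimizer of (6.1) is $u\equiv0$, and it violates the condition at every time.*

*Proof.* For $\beta>\beta_*$, combine Theorems 4.2 and 4.3.

Let $\beta\le\beta_*$. In case (W1) we have $\rho=\beta/\alpha>0$, so Lemma 2.1 and Theorem 5.1 give (5.1). In case (W2), apply them to the weight $\operatorname{dist}(\cdot,E)^{\beta_*}$. This weight is $\lesssim k$ on $[a,b]$, so (5.1) holds for $k$ as well. ∎

Without a nested family of cheap intervals, we can still use variations with one scale. They give the complete answer for $q=1$, and also for a weight that vanishes like a power at one point.

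**Theorem 6.2** *Let $1\le\alpha<2$, let $k$ be any weight, and let $\tau\in\mathbb R$. Put $\omega=3-\alpha$ if $q=1$, and $\omega=1+(q-1)(4-\alpha)$ if $q\ge2$. Consider the condition*
$$\liminf_{I\to\tau}\ |I|^{-\omega}\int_Ik=0.\tag{6.2}$$

1. *If (6.2) holds, Kelley's condition of order $q$ is necessary on $\{\tau\}$.*
2. *For $q=1$, the converse is true.*
3. *For $q\ge2$ and $k(t)=|t-\tau|^\beta$ with $\beta>0$, Kelley's condition is necessary on $\{\tau\}$ if and only if $\beta>(q-1)(4-\alpha)$.*

*Proof.* (1) Choose intervals $I\to\tau$, of lengths $L$, and positive numbers $\eta\to0$ such that $\int_Ik\le\eta L^\omega$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi^{(q)}|\le1$. Divide $I$ into $N$ equal parts. On the part with left endpoint $s$, use the bump
$$u(t)=A\psi^{(q)}\big(N(t-s)/L\big),$$
where $A=1$ if $q=1$, and $A=\eta^{1/2}L^{q-2}$ if $q\ge2$. With $r=\frac12\|u_q\|_2^2$, we have
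$$r\asymp A^2L^{2q+1},\qquad\nu_u(I)\lesssim A^4L^5+(AL)^\alpha\int_Ik.$$
For $q=1$, the last expression is at most $L^5+\eta L^3$, while $r\asymp L^3$. For $q\ge2$, it is at most $(\eta^2+\eta^{1+\alpha/2})L^{4q-3}$, while $r\asymp\eta L^{4q-3}$. In both cases it is $o(r)$.

Since $r^{1/2}\lesssim AL$, this also gives $\int_Ik=o(r^{1-\alpha/2})$. Thus $\{\tau\}$ is flexible, and Theorem 4.2 applies.

(2) If (6.2) fails, then (L1) holds with $\beta=2-\alpha$ on some $[a,b]$ containing $\tau$ in its interior. Theorem 5.1 shows that (6.1) is a counterexample for large $M$.

(3) Sufficiency follows from (1). Suppose that $\beta\le(q-1)(4-\alpha)$, and take $\tau=0$ and $[a,b]=[-1,1]$. We prove (5.1), writing $m=\nu_u([-1,1])$.

There is a point $t_*\in[1/2,1]$ with $\sum_{i=1}^q|u_i(t_*)|^\alpha\lesssim m$. The $u_i$ are bounded and $\alpha<2$, so $|u_i(t_*)|\lesssim m^{1/2}$. Taylor's formula at $t_*$ gives
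$$|u_q(t)|\lesssim m^{1/2}+\int_{t/2}^1s^{q-2}|u_1(s)|\,ds\qquad(0\le t\le1).$$
Hardy's inequality $\int_0^\infty(\int_t^\infty h)^2dt\le4\int_0^\infty s^2h(s)^2ds$ then yields
$$\int_0^1u_q^2\,dt\lesssim m+\int_0^1s^{2q-2}u_1^2\,ds.$$
Distinguishing the cases $|u_1|\ge s^{q-1}$ and $|u_1|<s^{q-1}$, we see that
$$s^{2q-2}u_1^2\le u_1^4+s^{(q-1)(4-\alpha)}|u_1|^\alpha .$$
So the last integral is at most $m$. The interval $[-1,0]$ is treated in the same way. ∎

## 7 Applications

We first evaluate the exponents for $\alpha=1$, where $\lambda=\beta/(\beta+1)$. For $q=2$ and $\beta\le3$, equation (2.5) becomes $\beta^2-2\beta=2-d$. Hence
$$\beta_*(2,1,d)=1+\sqrt{3-d}.$$
For $d=1$ and $\beta\ge3$, it becomes $(1+1/\beta)^{q-1}=3/2$. The solution is at least $3$ when $q\ge3$; for example, $\beta_*(3,1,1)=2+\sqrt6$. Together with Theorems 6.1 and 6.2, this proves the table in the introduction.

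Examples 1.1, 1.2 and 1.3 are the model problem without its quartic term, with $\alpha=1$ and with $(q,d)$ equal to $(1,1)$, $(2,1)$ and $(2,\log2/\log3)$, respectively. If $\beta>\beta_*$, Theorem 6.1 excludes the optimality of $u\equiv0$ for every $M$. If $\beta\le\beta_*$, then $\gamma=1$ and $\rho=\beta>0$. The last assertion of Theorem 5.1 then shows that $u\equiv0$ is optimal for large $M$.

These examples also limit what any refinement of the differentiation theory in [11] can achieve. Take (6.1) on $[0,1]$ with a weight (W1), $\beta\le\beta_*$ and $M$ large. The system is polynomial in the closed region $\{(x,y,t):t\in E_\beta\}$, where the minimizer spends half its time. Yet no covector with positive cost component satisfies Kelley's inequality there, whatever equation governs its other components.

Finally, for $q\ge2$ the blocks in Theorem 4.3 have a number of switchings that tends to infinity. The next theorem shows that no fixed bound on this number would suffice. Its range of exponents is nonempty, because the right side of (2.5) is strictly decreasing in $d$ wherever it is less than $1$. For $q=2$ the range is $1+\sqrt2<\beta\le1+\sqrt3$.

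**Theorem 7.1** *Let $\alpha=1$ and $q\ge2$. Let $k$ be the indicator of $\mathbb R\setminus E_\beta$, where*
$$\beta_*(q,1,1)<\beta\le\beta_*(q,1,0).$$
*For every integer $K$ there is an $M$ such that, in problem (6.1) on $[0,1]$, the control $u\equiv0$ is strictly better than every other piecewise constant control with at most $K$ pieces. Nevertheless, $u\equiv0$ is not a minimizer.*

*Proof.* The last assertion follows from Theorem 6.1. For the first, it suffices to prove (5.1) for controls with at most $K$ pieces, with constants depending on $K$.

We follow the proof of Theorem 5.1, using (2.6) with $d=0$. Then $w(s)=s$, and $m_0\le m_1$ by (2.8). Since $\alpha=1$, the function $H(s)=ms^{-\beta}$ does not depend on $d$. So (5.6), which was proved for this weight with $d=1$, remains available. The only step that needs a new argument is (5.7).

Divide the balanced interval $J$ into at most $K$ intervals $I$ on which $u_1$ is affine. On a subinterval of length $|I|/4$, the function $|u_1|$ is at least half its maximum over $I$. Hence (L1) gives
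$$\int_I|u_1|\lesssim|I|^{-\beta}\nu(I).$$
The pieces of length at least $\varepsilon$ therefore contribute $\lesssim H(\varepsilon)$ in total.

The other pieces lie in a union $U\subseteq J$ of at most $K$ intervals of length $\varepsilon$. Thus $|U|\lesssim w(\varepsilon)$, and (5.4) holds with $U$ in place of $U_\varepsilon$. These were the only properties of $U_\varepsilon$ used in the two cases of the proof of (5.7). So (5.7) holds, and the rest of the proof of Theorem 5.1 gives (5.1). ∎
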